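# Safeguarded inertial methods for fixed point and optimization problems: acceleration and the critical damping α = 5

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an inertial method in Hilbert spaces that converges weakly for every countable family of nonexpansive mappings having a common fixed point and satisfying the NST\*-condition. With Nesterov-type inertia of damping $\alpha>5$, matched to the step sizes, it also has the objective rate $O(1/n^2)$ for forward-backward operators of a solvable convex problem with step sizes in a compact subset of $(0,1/L]$. The inertia is controlled by a scalar test that uses no function values and never fails on such convex problems. The number 5 is exact. In an infinite-dimensional space, the inertia $(n-1)/(n+\alpha-1)$ admits a deterministic black-box safeguard that changes nothing on convex problems, and secures convergence for all nonexpansive mappings with fixed points, if and only if $\alpha>5$. We also show that three customary ways of securing convergence exclude every rate $O(n^{-p})$, $p>1$, on one quadratic problem in $\ell^2$. An application to image restoration is given.

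*2020 Mathematics Subject Classification.* 47H09, 47J26, 65K05, 90C25.

*Key words and phrases.* Nonexpansive mapping, inertial method, safeguard, convex minimization, rate of convergence, image restoration.

## 1. INTRODUCTION

An image $x$ is often recovered from a blurred and noisy observation $y$ by solving

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\mu\|x\|_1, \tag{1.1}$$

where $A$ describes the blur and $\mu>0$. This is an instance of

$$\min_{x\in\mathcal H}\ F(x):=f(x)+g(x). \tag{1.2}$$

Here $\mathcal H$ is a real Hilbert space, $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semi-continuous. The solutions of (1.2) are the fixed points of the forward-backward operator $\operatorname{prox}_{rg}(I-r\nabla f)$, which is nonexpansive for $0<r\le 2/L$.

Many algorithms for (1.2) are therefore designed for an arbitrary family $\{T_n\}$ of nonexpansive mappings. A typical one starts from $x_{-1}=x_0$ and reads

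$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\delta)w_n+\delta T_nw_n,\\ x_{n+1}=T_nz_n,\qquad n\ge0,\end{cases} \tag{1.3}$$

with $0\le\delta<1$. For $\delta=0$ this is the form of FISTA, due to Beck and Teboulle [6]. For $\delta>0$ it is the form of NAGA, due to Verma and Shukla [25]. Take $\delta=0$, a forward-backward operator with $r\le1/L$, and

$$\theta_0=0,\qquad \theta_n=\frac{n-1}{n+\alpha-1}\quad(n\ge1). \tag{1.4}$$

Then the objective error is $O(1/n^2)$ if the damping satisfies $\alpha\ge3$, and the iterates converge weakly if $\alpha>3$; see [4, 9, 22].

For general nonexpansive mappings this much inertia can cause divergence. It is usually restrained in one of three ways.

- (a) All coefficients are fixed in advance and suitably restricted. Examples are the inertial Ishikawa-type method of Padcharoen and Kitkuan [18], the relaxed method of Attouch and Cabot [3], and the fast Krasnosel'skiĭ–Mann method of Boţ and Nguyen [7].
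- (b) The hypotheses include $\sup_n\theta_n<1$, as in Alvarez and Attouch [1] and Maingé [14].
- (c) The condition $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$ is imposed, as in Bussaban et al. [8] and Hanjing and Suantai [10].

The aim of [18] is a method that converges for countable nonexpansive families and is accelerated on (1.2). Convergence is proved there, while acceleration is supported by experiments. This leads us to ask whether one method can provably do both.

The devices (a)–(c) cannot achieve this (Theorem 3.6), but a different one can. We keep one number $D_n$ that bounds the increase of the squared distance to any common fixed point. Inertia is allowed whenever

$$D_n\le\kappa\|x_n-x_0\|^2. \tag{1.5}$$

Every $\kappa\in(0,1)$ gives weak convergence under the NST\*-condition, provided that a common fixed point exists and either $\delta>0$ or the mappings are uniformly averaged (Theorem 3.1). On convex problems with steps at most $1/L$, inertia of damping $\alpha$ satisfies (1.5) automatically with $\kappa=2/(\alpha-3)$. For $\alpha>5$ the test therefore never interferes, and the accelerated rate is kept (Theorem 3.2). For a single mapping, a variant also has the optimal order $O(1/n)$ for its smallest residual (Theorem 3.3).

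For $\alpha\le5$, in infinite dimension, we construct a firmly nonexpansive mapping with a fixed point on which (1.3)–(1.4) diverges, although every finite part of the run is also a run on a solvable convex problem (Theorem 3.4). Hence 5 is the exact threshold for deterministic safeguards that see only the values of the mapping and change nothing on convex problems (Theorem 3.5).

Several ingredients are known. The recursion defining $D_n$ is the equality case of the one used in [1, 14], and weights like those in Lemma 2.6 appear in [3]. Chambolle and Dossal [9] bound $\sum_n n\|x_n-x_{n-1}\|^2$ in terms of the unknown distance to a minimizer. Our proof needs a bound by the observed distance $\|x_n-x_0\|$, with a constant below one. The distance travelled is used as a substitute for the unknown distance, for another purpose, in [12]. Other online safeguards for fixed point methods are given in [11, 20, 23]. To our knowledge, none of them has been shown to keep the $O(1/n^2)$ objective rate.

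## 2. PRELIMINARIES

A mapping $T:\mathcal H\to\mathcal H$ is $\lambda$-*averaged*, where $0<\lambda<1$, if $T=(1-\lambda)I+\lambda U$ with $U$ nonexpansive. It is *firmly nonexpansive* if $\lambda=1/2$. Forward-backward operators with $0<r\le1/L$ are $2/3$-averaged [5].

Let $\{T_n\}$ be nonexpansive and $\Omega=\bigcap_n Fix(T_n)$. The family satisfies the *NST\*-condition* [15] if, for every bounded sequence $\{x_n\}$ with

$$\|x_n-T_nx_n\|\to0\quad\text{and}\quad\|x_{n+1}-x_n\|\to0,$$

all weak cluster points of $\{x_n\}$ lie in $\Omega$. A constant family satisfies it, by the demiclosedness principle [5].

**Lemma 2.1.** [5] *For $x,y\in\mathcal H$ and $t\in\mathbb R$,*
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2.** (Opial; see [5]) *Let $\Omega\neq\emptyset$. If $\lim_n\|x_n-u\|$ exists for every $u\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

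**Lemma 2.3.** [6, 9] *Let $T=\operatorname{prox}_{rg}(I-r\nabla f)$ with $0<r\le1/L$. For $x\in\mathcal H$ and $u\in\operatorname{dom}F$,*
$$2r\,(F(Tx)-F(u))\le\|x-u\|^2-\|Tx-u\|^2.$$

**Lemma 2.4.** (Minty; see [5]) *Let $\mathcal M\subset\mathcal H\times\mathcal H$ be monotone, that is, $\langle p-p',v-v'\rangle\ge0$ for all $(p,v),(p',v')\in\mathcal M$. Then there is a firmly nonexpansive $T:\mathcal H\to\mathcal H$ with $T(p+v)=p$ for all $(p,v)\in\mathcal M$.*

**Lemma 2.5.** [13, 26] *Let $T$ be nonexpansive, $u\in Fix(T)$, and $y_{k+1}=\frac1{k+2}y_0+\frac{k+1}{k+2}Ty_k$. Then $\{y_k\}$ converges strongly to a fixed point of $T$, and $\|y_k-Ty_k\|\le2\|y_0-u\|/(k+1)$.*

**Lemma 2.6.** *Given $\theta_j\ge0$ and $n\ge0$, put $h_{n,n}=0$ and $h_{n,j}=1+\theta_{j+1}h_{n,j+1}$ for $0\le j<n$. Every real sequence with $a_{-1}=a_0$ satisfies*
$$a_n-a_0=\sum_{j=0}^{n-1}h_{n,j}\big[(a_{j+1}-a_j)-\theta_j(a_j-a_{j-1})\big].$$

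*Proof.* On the right, the coefficient of $a_{j+1}-a_j$ is $h_{n,j}-\theta_{j+1}h_{n,j+1}=1$. □

Throughout, $v_n=\|x_n-x_{n-1}\|^2$. By Lemma 2.1, the point $w_n$ in (1.3) satisfies, for every $u\in\mathcal H$,

$$\|w_n-u\|^2=(1+\theta_n)\|x_n-u\|^2-\theta_n\|x_{n-1}-u\|^2+\theta_n(1+\theta_n)v_n. \tag{2.1}$$

## 3. MAIN RESULTS

We first state the method and prove its convergence.

**Theorem 3.1.** *Let $\{T_n:\mathcal H\to\mathcal H\}$ be nonexpansive with $\Omega=\bigcap_nFix(T_n)\ne\emptyset$. Choose $x_{-1}=x_0\in\mathcal H$, put $D_{-1}=D_0=0$, and for $n\ge0$ define*

$$\begin{cases}
\theta_n=\bar\theta_n\ \text{ if } D_n\le\kappa\|x_n-x_0\|^2,\qquad \theta_n=0\ \text{ otherwise},\\
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=(1-\delta)w_n+\delta T_nw_n,\\
x_{n+1}=T_nz_n,\\
D_{n+1}=D_n+\theta_n(D_n-D_{n-1})+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2,
\end{cases} \tag{3.1}$$

*where*

- (i) $0<\kappa<1$;
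- (ii) $0\le\bar\theta_n\le\Theta$ *for some* $\Theta\ge1$;
- (iii) *either $0<\delta<1$, or $\delta=0$ and all $T_n$ are $\lambda$-averaged with the same $\lambda$.*

*Put $M=4\Theta(1+\kappa)/(1-\kappa)$. Then, for every $u\in\Omega$, we have $\|x_n-u\|\le M\|x_0-u\|$ for all $n$, and $\lim_n\|x_n-u\|$ exists. If $\{T_n\}$ satisfies the NST\*-condition, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Let $u\in\Omega$, $R=\|x_0-u\|$ and $\rho_n=\|w_n-T_nw_n\|$. Put $\varepsilon=\delta(1-\delta)$ if $\delta>0$, and $\varepsilon=(1-\lambda)/\lambda$ if $\delta=0$. In both cases Lemma 2.1 gives

$$\|x_{n+1}-u\|^2\le\|w_n-u\|^2-\varepsilon\rho_n^2.$$

By (2.1), the numbers $a_n=\|x_n-u\|^2-D_n$ therefore satisfy

$$a_{n+1}-a_n\le\theta_n(a_n-a_{n-1})-\varepsilon\rho_n^2.$$

Since $a_{-1}=a_0$, the sequence $\{a_n\}$ is nonincreasing. Lemma 2.6 yields

$$\|x_n-u\|^2+\varepsilon\sum_{j=0}^{n-1}h_{n,j}\rho_j^2\le R^2+D_n. \tag{3.2}$$

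By induction $\{D_n\}$ is nondecreasing, and so

$$\|w_n-x_n\|^2=\theta_n^2v_n\le D_{n+1}-D_n. \tag{3.3}$$

We claim that

$$R^2+D_n\le M^2R^2\quad\text{for all }n. \tag{3.4}$$

This is true for $n=0$. If the test (1.5) fails at $n$, then $D_{n+1}=D_n$. Suppose that it holds, and put $d=\|x_n-x_0\|$. From (3.2),

$$(d-R)^2\le\|x_n-u\|^2\le R^2+\kappa d^2,$$

so $d\le2R/(1-\kappa)$. With $\Lambda=(1+\kappa)/(1-\kappa)$, it follows that

$$R^2+D_{n-1}\le R^2+D_n\le R^2+\frac{4\kappa R^2}{(1-\kappa)^2}=\Lambda^2R^2.$$

By (3.2), both $x_n$ and $x_{n-1}$ lie within $\Lambda R$ of $u$. Hence $v_n\le4\Lambda^2R^2$, and

$$R^2+D_{n+1}\le(1+\Theta)(1+4\Theta)\Lambda^2R^2\le M^2R^2.$$

This proves (3.4), and (3.2) now gives $\|x_n-u\|\le MR$.

Both $\{D_n\}$ and $\{a_n\}$ are monotone and bounded, so $\lim_n\|x_n-u\|$ exists. From (3.3), $\|w_n-x_n\|\to0$. Since $h_{n,j}\ge1$ for $j<n$, (3.2) gives $\sum_n\rho_n^2<\infty$. Consequently,

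$$\|x_n-T_nx_n\|\le2\|w_n-x_n\|+\rho_n\to0,\qquad \|x_{n+1}-x_n\|\le(1+\delta)\rho_n+\|w_n-x_n\|\to0.$$

The NST\*-condition and Lemma 2.2 complete the proof. □

We now turn to (1.2). The next lemma shows that the two evaluations in (1.3) obey the inequality of a single longer forward-backward step.

**Lemma 3.1.** *Let $T_n=\operatorname{prox}_{r_ng}(I-r_n\nabla f)$ with $0<r_n\le1/L$. The iterates (1.3) satisfy, for all $u\in\operatorname{dom}F$,*

$$2(1+\delta)r_n\,(F(x_{n+1})-F(u))\le\|w_n-u\|^2-\|x_{n+1}-u\|^2. \tag{3.5}$$

*Proof.* Write $p=T_nw_n$. Lemma 2.3 gives

$$\begin{aligned}
2r_n(F(x_{n+1})-F(u))&\le\|z_n-u\|^2-\|x_{n+1}-u\|^2,\\
2r_n(F(p)-F(u))&\le\|w_n-u\|^2-\|p-u\|^2,\\
2r_n(F(x_{n+1})-F(p))&\le\|z_n-p\|^2\le(1-\delta)\|w_n-p\|^2.
\end{aligned}$$

Multiply the last two inequalities by $\delta$, add them to the first, and expand $\|z_n-u\|^2$ by Lemma 2.1. □

Let $\alpha\ge3$ and $\beta=\alpha-1$. Given step sizes $r_n>0$ and numbers $t_n\ge1$ with $t_0=1$, put

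$$\bar\theta_0=0,\qquad\bar\theta_n=\frac{t_{n-1}-1}{t_n}\ \ (n\ge1),\qquad G_n=\sum_{j=0}^{n-1}r_jt_j.$$

We consider two choices.

- (A) The step size is constant and $t_n=1+n/\beta$. Then $\bar\theta_n$ is the sequence (1.4).
- (B) The step sizes are arbitrary and $t_n\ge1$ solves $r_nt_n(t_n-1)=2G_n/\beta$. This is a damped version of the usual rule for variable steps; compare [21].

**Lemma 3.2.** *In both cases, for all $k\ge1$,*

$$\frac{G_{k-1}}{r_{k-1}}-\bar\theta_k^2\,\frac{G_k}{r_k}\ge\frac\beta2\,\bar\theta_k(1+\bar\theta_k)t_k, \tag{3.6}$$

$$r_{k-1}\bar\theta_k^2\le r_k,\qquad r_kt_k(t_k-1)\le r_{k-1}t_{k-1}^2,\qquad \sqrt{r_{k-1}}\,t_{k-1}\ge\frac1\beta\sum_{j=0}^{k-1}\sqrt{r_j}. \tag{3.7}$$

*Proof.* Write $\theta=\bar\theta_k$ and $\tau=t_{k-1}-1=\theta t_k$. Recall that $\beta\ge2$.

In case (A), we have $\tau=(k-1)/\beta$, $1-\theta=\alpha/(k+\beta)$, and

$$\frac{G_{k-1}}r=\frac{(k-1)(k-2+2\beta)}{2\beta}\ge\frac{\tau(k+\beta)}2.$$

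Also $\theta^2t_{k-1}\le\theta\tau\le\frac12(1+\theta)\tau$. Thus the left side of (3.6) is

$$(1-\theta^2)\frac{G_{k-1}}r-\theta^2t_{k-1}\ge\frac{\alpha-1}2(1+\theta)\tau.$$

The last two inequalities of (3.7) reduce to $k(k+\beta)\le(k-1+\beta)^2$ and $k-1+\beta\ge k$, both of which hold.

In case (B), the left side of (3.6) equals

$$\frac\beta2\big[\tau(\tau+1)-\theta^2t_k(t_k-1)\big]=\frac\beta2(1+\theta)\tau.$$

Moreover, for $j\ge0$,

$$\frac{2G_j}\beta\le\frac{2G_{j+1}}\beta=r_jt_j\Big(t_j-1+\frac2\beta\Big)\le r_jt_j^2.$$

This gives the second inequality of (3.7). It also gives $\sqrt{2G_{j+1}/\beta}-\sqrt{2G_j/\beta}\ge\sqrt{r_j}/\beta$, and summation gives the third.

In both cases, (3.6) implies $\theta^2G_k/r_k\le G_k/r_{k-1}$, which is the first inequality of (3.7). □

**Theorem 3.2.** *Suppose that (1.2) has a solution. Let $T_n=\operatorname{prox}_{r_ng}(I-r_n\nabla f)$ with $0<r_n\le1/L$. Let $0\le\delta<1$, $\alpha>5$ and $\kappa=2/(\alpha-3)$, and choose $\bar\theta_n$ by* (A) *or* (B). *Then the test in (3.1) never fails, so $\theta_n=\bar\theta_n$ for all $n$. For every minimizer $u$ and every $n\ge1$,*

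$$F(x_n)-F(u)\le\frac{(\alpha-1)^2\,\|x_0-u\|^2}{2(1+\delta)\big(\sum_{j=0}^{n-1}\sqrt{r_j}\big)^2}. \tag{3.8}$$

*If $\inf_nr_n>0$, the error is $O(1/n^2)$ and $\{x_n\}$ converges weakly to a minimizer.*

*Proof.* Consider first the sequences $\{x_n\}$ and $\{D_n\}$ obtained with $\theta_n=\bar\theta_n$ for all $n$, without the test. We show that

$$D_n\le\frac2{\alpha-3}\|x_n-x_0\|^2\quad\text{for all }n. \tag{3.9}$$

By induction, these sequences then coincide with those of (3.1).

Fix $n\ge1$. Write $h_j=h_{n,j}$, $H_k=\sum_{j=0}^{k-1}r_jh_j$, and $\Phi_j=2(1+\delta)F(x_j)$, which is finite for $j\ge1$. Lemma 2.6 gives

$$D_n=\sum_{k=1}^{n-1}h_k\theta_k(1+\theta_k)v_k. \tag{3.10}$$

We use the last iterate $x_n$ as the comparison point at every earlier step. By (3.5) and (2.1), the numbers $a_j=\|x_j-x_n\|^2$ satisfy

$$(a_{j+1}-a_j)-\theta_j(a_j-a_{j-1})\le\theta_j(1+\theta_j)v_j-r_j(\Phi_{j+1}-\Phi_n).$$

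Since $a_n=0$, Lemma 2.6 and (3.10) yield

$$D_n+\|x_n-x_0\|^2\ge\sum_{j=0}^{n-1}r_jh_j(\Phi_{j+1}-\Phi_n)=\sum_{k=1}^{n-1}H_k(\Phi_k-\Phi_{k+1}).$$

At step $k\ge1$, inequality (3.5) with comparison point $x_k$ reads

$$\Phi_k-\Phi_{k+1}\ge(v_{k+1}-\theta_k^2v_k)/r_k.$$

Using $H_0=0$ and discarding the nonnegative term containing $v_n$, we get

$$D_n+\|x_n-x_0\|^2\ge\sum_{k=1}^{n-1}\Big(\frac{H_{k-1}}{r_{k-1}}-\theta_k^2\frac{H_k}{r_k}\Big)v_k. \tag{3.11}$$

To estimate these coefficients, put $q_j=h_j/t_j$. Then $q_n=0$ and $t_jq_j=1+(t_j-1)q_{j+1}$. Thus $q_j$ is a convex combination of $1$ and $q_{j+1}$, and

$$1\ge q_0\ge q_1\ge\dots\ge q_n=0.$$

In particular, $H_{k-1}\ge q_{k-1}G_{k-1}$. By the first inequality of (3.7), and then by (3.6),

$$\begin{aligned}
\frac{H_{k-1}}{r_{k-1}}-\theta_k^2\frac{H_k}{r_k}
&=\Big(\frac1{r_{k-1}}-\frac{\theta_k^2}{r_k}\Big)H_{k-1}-\frac{\theta_k^2}{r_k}\,r_{k-1}t_{k-1}q_{k-1}\\
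&\ge q_{k-1}\Big(\frac{G_{k-1}}{r_{k-1}}-\theta_k^2\frac{G_k}{r_k}\Big)\\
&\ge\frac{\alpha-1}2\,\theta_k(1+\theta_k)h_k.
\end{aligned}$$

By (3.10), the right side of (3.11) is therefore at least $\frac{\alpha-1}2D_n$. This proves (3.9).

The rate follows by the argument of [6]. Let $u$ be a minimizer, and put

$$E_n=2(1+\delta)(F(x_n)-F(u)),\qquad\zeta_n=x_{n-1}+t_{n-1}(x_n-x_{n-1}).$$

For $n\ge1$, apply (3.5) at the point $(1-1/t_n)x_n+u/t_n$, use convexity, and multiply by $t_n^2$:

$$r_nt_n^2E_{n+1}-r_nt_n(t_n-1)E_n\le\|\zeta_n-u\|^2-\|\zeta_{n+1}-u\|^2.$$

By (3.7), the quantity $r_{n-1}t_{n-1}^2E_n+\|\zeta_n-u\|^2$ is nonincreasing. For $n=1$ it is at most $\|x_0-u\|^2$, by (3.5). The last inequality of (3.7) now gives (3.8).

Finally, let $\inf_nr_n>0$. Then $\{\bar\theta_n\}$ is bounded by (3.7), so Theorem 3.1 shows that $\lim_n\|x_n-u\|$ exists for every minimizer $u$. By (3.8) and weak lower semi-continuity, all weak cluster points are minimizers. Lemma 2.2 applies. □

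For a single mapping, we can change to Halpern's iteration at the first failure of the test.

**Theorem 3.3.** *Let $T$ be nonexpansive and $u\in Fix(T)$. Let $0<\delta<1$, $\alpha>5$ and $\kappa=2/(\alpha-3)$, and let $\bar\theta_n$ be given by (1.4). Run (3.1) with $T_n=T$ up to the first index $\nu\le\infty$ at which the test fails. For $n\ge\nu$ put*

$$w_n=x_n,\qquad x_{n+1}=\frac{x_\nu+(n-\nu+1)Tx_n}{n-\nu+2}.$$

*Then $\{x_n\}$ converges weakly to a fixed point of $T$, and*

$$\min_{0\le j\le n}\|w_j-Tw_j\|\le\frac{C\|x_0-u\|}{n}\qquad(n\ge1), \tag{3.12}$$

*where $C$ depends only on $\alpha$ and $\delta$. If $T$ is a forward-backward operator with $0<r\le1/L$, then $\nu=\infty$ and (3.8) holds.*

*Proof.* Convergence follows from Theorem 3.1 if $\nu=\infty$, and from Lemma 2.5 otherwise. The last assertion follows from Theorem 3.2.

Let $R=\|x_0-u\|$ and $k=\lceil n/2\rceil$. If $\nu<k$, Lemma 2.5 and $\|x_\nu-u\|\le MR$ give $\|w_n-Tw_n\|\le4MR/n$.

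Suppose that $\nu\ge k$. Define $s_0=0$ and $s_{j+1}=\bar\theta_js_j+1$. Induction gives $s_j\ge(j+\alpha-1)/(\alpha+1)$ for $j\ge1$. Lemma 2.6, applied to the partial sums of $\{s_j\}$, gives

$$\sum_{j=0}^{k-1}h_{k,j}=\sum_{j=1}^ks_j\ge\frac{k^2}{2(\alpha+1)}.$$

By (3.2) and (3.4),

$$\min_{j<k}\|w_j-Tw_j\|^2\le\frac{8(\alpha+1)M^2R^2}{\delta(1-\delta)n^2}.\qquad\square$$

No deterministic black-box method has a better dimension-free worst-case order than $1/n$ for nonexpansive residuals [19], or than $1/n^2$ for smooth convex minimization [16, 17]. The method of Theorem 3.3 attains both orders without being told which kind of mapping it has received.

We next show that the restriction $\alpha>5$ cannot be removed by a better test. The construction uses maxima of affine functions with orthogonal slopes, a device familiar from [16].

**Theorem 3.4.** *Let $\mathcal H$ be infinite-dimensional and $0\le\delta<1$. Let $\theta_n\in[0,1]$ be a fixed sequence with $\theta_n\ge1-5/n$ for all large $n$. There is a firmly nonexpansive $T:\mathcal H\to\mathcal H$ with $Fix(T)\ne\emptyset$ such that (1.3), with $T_n=T$ and $x_0=0$, has the following properties:*

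- (i) $\|x_n\|\to\infty$;
- (ii) *for every $n$ there is a continuous convex function $g$, attaining its minimum, such that $\operatorname{prox}_g$ agrees with $T$ at $w_0,z_0,\dots,w_n,z_n$.*

*Proof.* **Step 1: the trajectory.** Choose $m\ge22$ so large that $\theta_n\ge1-5/n$ for $n\ge m^2$, and

$$1+\frac2{i^2}-\frac{\ln2}{4\ln(2i^2)}\le\Big(1-\frac{11}i\Big)\Big(1-\frac5{i^2}\Big)^5\quad\text{for all }i\ge m. \tag{3.13}$$

Divide the indices into the blocks

$$B_m=\{0,\dots,m^2-1\},\qquad B_i=\{(i-1)^2,\dots,i^2-1\}\quad(i>m).$$

For $i\ge m$, define

$$s_{i,0}=0,\qquad s_{i,n+1}=\theta_ns_{i,n}+\mathbf 1_{B_i}(n),\qquad d_{i,n}=\sum_{j=0}^ns_{i,j},\qquad S_i=s_{i,i^2}\ge1.$$

Let $i>m$. The number $S_i$ is a sum of $2i-1$ products. Each has at most $2i-2$ factors, all at least $1-5/(i-1)^2$. Hence

$$S_i\ge(2i-1)\Big(1-\frac{10}{i-1}\Big)\ge2i-22\ge i. \tag{3.14}$$

Since $\theta_n\le1$, we also have

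$$d_{i,(i-1)^2+t}\le\frac{t(t+1)}2\le ti\qquad(0\le t\le2i-1). \tag{3.15}$$

For $j\ge N\ge m^2$, telescoping gives

$$\theta_N\cdots\theta_j\ge\prod_{l=N}^j\frac{l-5}l\ge\frac{(N-5)^5}{j^5}. \tag{3.16}$$

Let $\{e_i\}_{i\ge m}$ be orthonormal, $c=1+\delta$ and $\sigma(t)=1/(t^3\ln t)$. Define $\gamma_i>0$ by $c\gamma_i^2S_i=\sigma(i^2)$, and put

$$x_{-1}=0,\qquad x_n=-c\sum_{i\ge m}\gamma_id_{i,n}e_i,\qquad w_n=x_n+\theta_n(x_n-x_{n-1}).$$

Each sum has finitely many nonzero terms, and

$$x_{n+1}=w_n-c\gamma_ke_k\qquad(n\in B_k). \tag{3.17}$$

**Step 2: compatibility with convexity.** Define affine functions by

$$\ell_i(x)=b_i+\gamma_i\langle e_i,x\rangle,\qquad b_m=0,\qquad b_{i+1}=\ell_i(x_{i^2}).$$

Then $\ell_i(x_n)=b_i-\sigma(i^2)d_{i,n}/S_i$, and $\{b_i\}$ is decreasing. We claim that

$$\ell_k(x_{n+1})\ge\ell_i(x_{n+1})\qquad(n\in B_k,\ i\ge m). \tag{3.18}$$

For $i>k$ we have $\ell_i(x_{n+1})=b_i\le b_{k+1}\le\ell_k(x_{n+1})$.

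Let $i<k$ and $N=i^2$. By (3.16),

$$b_{i+1}-\ell_i(x_{n+1})=\sigma(N)\sum_{j=N}^n\theta_N\cdots\theta_j\ge\sigma(N)(N-5)^5\sum_{j=N}^nj^{-5}. \tag{3.19}$$

On the other hand, (3.14), (3.15) and the monotonicity of $\sigma$ give

$$b_{i+1}-\ell_k(x_{n+1})=\sum_{l=i+1}^k\frac{\sigma(l^2)}{S_l}\,d_{l,\min\{l^2,n+1\}}\le\frac1{2(1-11/i)}\sum_{j=N}^n\sigma(j). \tag{3.20}$$

Since $j^5\sigma(j)$ increases with $j$, the ratio $\sum_{j=N}^n\sigma(j)\big/\sum_{j=N}^nj^{-5}$ increases with $n$. To bound its limit, we use $\sum_{j\ge N}j^{-5}\ge1/(4N^4)$. We also split $\int_N^\infty\sigma$ at $2N$ to obtain

$$\sum_{j\ge N}\sigma(j)\le\sigma(N)+\frac3{8N^2\ln N}+\frac1{8N^2\ln(2N)}=\frac{N\sigma(N)}2\Big(1+\frac2N-\frac{\ln2}{4\ln(2N)}\Big).$$

By (3.13), the ratio is at most $2(1-11/i)(N-5)^5\sigma(N)$. Thus the right side of (3.20) does not exceed that of (3.19). This proves (3.18).

For $n\in B_k$, put $p_n=x_{n+1}+\delta\gamma_ke_k$. Passing from $x_{n+1}$ to $p_n$ does not decrease $\ell_k$ and leaves the other $\ell_i$ unchanged. The continuous convex function

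$$g_K=\max\{\ell_m,\dots,\ell_K,\ b_{K+1}\}$$

attains its minimum value $b_{K+1}$. By (3.18), it satisfies

$$\gamma_ke_k\in\partial g_K(x_{n+1})\cap\partial g_K(p_n)\qquad(n\in B_k,\ k\le K). \tag{3.21}$$

**Step 3: adding a fixed point.** Put

$$u=-c\sum_{i\ge m}\gamma_id_{i,i^2}e_i.$$

For $i>m$, the square of its $i$th coefficient is at most $8/i^3$, by (3.14) and (3.15). So $u\in\mathcal H$.

Let $\mathcal M$ consist of $(u,0)$ and all pairs $(x_{n+1},\gamma_ke_k)$ and $(p_n,\gamma_ke_k)$ with $n\in B_k$. Any two pairs other than $(u,0)$ lie in the graph of one $\partial g_K$. Moreover,

$$\langle\gamma_ke_k,p_n-u\rangle\ge\langle\gamma_ke_k,x_{n+1}-u\rangle=c\gamma_k^2(d_{k,k^2}-d_{k,n+1})\ge0.$$

Hence $\mathcal M$ is monotone. Let $T$ be given by Lemma 2.4, so that $Tu=u$.

By (3.17), $w_n=p_n+\gamma_ke_k$, and therefore $Tw_n=p_n$. It follows that

$$z_n=w_n-\delta\gamma_ke_k=x_{n+1}+\gamma_ke_k,\qquad Tz_n=x_{n+1}.$$

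Thus $\{x_n\}$ is the sequence generated by (1.3). By (3.21), $\operatorname{prox}_{g_K}$ takes the same values as $T$ at $w_n$ and $z_n$ for all $n<K^2$. This proves (ii).

**Step 4: divergence.** For $i>m$, the numbers $d_{i,n}$ are nondecreasing in $n$. By (3.16),

$$\lim_nd_{i,n}\ge S_i\frac{(i^2-5)^5}{4i^8}\ge\frac{S_ii^2}5.$$

Hence, by (3.14),

$$\lim_n\langle x_n,e_i\rangle^2\ge\frac{c\,\sigma(i^2)S_ii^4}{25}\ge\frac1{50\,i\ln i}.$$

The series $\sum_i1/(i\ln i)$ diverges, so monotone convergence gives (i). □

**Definition 3.1.** Fix $\delta$ and $\{\theta_n\}$. A *safeguard* for (1.3) is a deterministic procedure with the following two properties.

- (i) Each of its actions depends only on $x_0$ and on the values of $T$ obtained so far.
- (ii) If $T$ is the forward-backward operator of a solvable problem (1.2) with $0<r\le1/L$, it makes exactly the evaluations of (1.3), in the same order, and returns the iterate $x_{n+1}$ of (1.3) after evaluating $T$ at $z_n$.

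On other mappings a safeguard may restart, return to old points, or change to any other method.

**Theorem 3.5.** *Let $\mathcal H$ be infinite-dimensional, $0<\delta<1$ and $\alpha>0$. The scheme (1.3)–(1.4) has a safeguard that converges weakly to a fixed point, from every starting point and for every nonexpansive mapping with a fixed point, if and only if $\alpha>5$. For $0\le\delta<1$, the same equivalence holds with "firmly nonexpansive" in place of "nonexpansive".*

*Proof.* If $\alpha>5$, take (3.1) with $\kappa=2/(\alpha-3)$. It is a safeguard by Theorem 3.2, and it converges by Theorem 3.1.

If $\alpha\le5$, then $1-\theta_n\le5/(n+4)$ for $n\ge1$. Take $T$ from Theorem 3.4 and run any safeguard from $x_0=0$. Fix $n$, and take $g$ from part (ii) of that theorem. The mapping $\operatorname{prox}_g$ is a forward-backward operator with $f=0$ and $r=L=1$, so the safeguard follows (1.3) on it.

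Through step $n$, the mappings $T$ and $\operatorname{prox}_g$ return the same values along this run. By induction on the evaluations, the safeguard acts identically on both through that step. Since $n$ is arbitrary, it produces on $T$ the unbounded sequence of Theorem 3.4. □

**Remark 3.1.** The original parameters of FISTA [6] are $\theta_n=(\tau_n-1)/\tau_{n+1}$, where $\tau_1=1$ and $\tau_n+\frac12\le\tau_{n+1}\le\tau_n+1$. They satisfy $1-\theta_n\le4/(n+2)$. So they have no convergent safeguard in infinite dimension either. Theorem 3.5 says nothing about procedures that use values of $F$ or spend extra evaluations on convex problems.

Finally, we justify the claim about the devices (a)–(c). A method has *prescribed coefficients* if every point it forms is an affine combination, with coefficients fixed in advance, of $x_0$, earlier points and their images under $T$, and if $x_n$ costs at most $Kn$ evaluations for some constant $K$.

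**Theorem 3.6.** *Let $0<\omega_n\to\infty$. There are a convex quadratic $f$ on $\ell^2$, with $1$-Lipschitz gradient and $\min f=f(0)=0$, and a point $x_0$, such that*

$$\sup_n\,n\,\omega_nf(x_n)=\infty$$

*whenever $\{x_n\}$ is generated from $x_0$ with $T=I-\nabla f$ in one of the following ways:*

- (a) *by a method with prescribed coefficients whose iterates are bounded for every linear firmly nonexpansive mapping on $\ell^2$ and every starting point;*
- (b) *by (1.3) with $\theta_n\ge0$ and $\sup_n\theta_n<1$;*
- (c) *by (1.3) with $\theta_n\in[0,1]$ and $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$.*

*In* (b) *and* (c), *the parameters $\theta_n$ may depend on the problem in any way.*

*Proof.* Put $n_0=1$. For $i\ge1$, choose integers $n_i>n_{i-1}^2$ with $\omega_{n_i}\ge i^4$. Let

$$s_i=\frac1{16\,i\,n_i},\qquad f(x)=\frac12\sum_is_i\,x(i)^2,\qquad x_0(i)=\frac1i.$$

Suppose that $n\omega_nf(x_n)\le C$ for all $n$. For a fixed $i$, write $x_n(i)=\xi_n/i$. Then $\xi_0=1$ and $\xi_{n_i}^2\le32C/i$. Hence

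$$\xi_{n_i}<\tfrac12\quad\text{for all large }i. \tag{3.22}$$

(a) For linear $T$ we have $x_n=P_n(I-T)x_0$, where $P_n$ is a real polynomial of degree at most $Kn$ with $P_n(0)=1$. Identify $\ell^2$, as a real Hilbert space, with its complex counterpart. Consider a mapping $U$ for which $I-U$ is diagonal with entries dense in the disc $\Delta=\{s\in\mathbb C:|s-\frac12|\le\frac12\}$. This mapping is firmly nonexpansive.

By the uniform boundedness principle, there is $B$ with $|P_n|\le B$ on $\Delta$ for all $n$. Bernstein's inequality gives $|P_n'|\le2KnB$ on $\Delta$. Thus

$$|1-\xi_{n_i}|=|P_{n_i}(0)-P_{n_i}(s_i)|\le\frac{KB}{8i},$$

which contradicts (3.22).

For (b) and (c), take $i$ large and put $\eta=(1-s_i)(1-\delta s_i)\in[1-2s_i,1]$. The decrements $d_n=\xi_{n-1}-\xi_n$ satisfy $d_0=0$ and

$$d_{n+1}=\eta\theta_nd_n+(1-\eta)\xi_n.$$

Let $k\le n_i$ be the first index with $\xi_k<1/2$. By induction,

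$$0\le d_{n+1}\le\theta_nd_n+2s_i\quad(n<k),\qquad\text{while}\quad\sum_{n<k}d_{n+1}>\tfrac12. \tag{3.23}$$

(b) If $\theta=\sup_n\theta_n<1$, the sum in (3.23) is at most $2s_in_i/(1-\theta)$. This tends to zero as $i\to\infty$, a contradiction.

(c) From (3.23), $d_n\le2s_in$ for $n\le k$. So the indices $n\le n_{i-1}$ contribute at most $2s_in_i$ to $\sum_{n<k}\theta_nd_n$. Since $4s_in_i\le1/4$, (3.23) gives

$$\sum_{n_{i-1}<n\le n_i}\theta_n\|x_n-x_{n-1}\|\ge\frac1i\sum_{n_{i-1}<n<k}\theta_nd_n\ge\frac1{4i}.$$

Summing over large $i$ contradicts the summability in (c). □

The choice $\omega_n=\ln(n+2)$ excludes every rate $O(n^{-p})$ with $p>1$. Part (a) covers the method of [18], started from two equal points with step $1/L$, for every fixed choice of parameters allowed by its convergence theorem. The reduction to polynomials in (a) is classical; see [2] for related lower bounds on stationary methods.

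## 4. APPLICATION TO IMAGE RESTORATION

In plug-and-play restoration [24], the proximity operator of the regularizer is replaced by a denoiser $\mathcal R:\mathbb R^d\to\mathbb R^d$. With a blur matrix $A\ne0$, this leads to

$$Tx=\mathcal R\big(x-rA^{\top}(Ax-y)\big).$$

One may know that $\mathcal R$ is nonexpansive without knowing whether it is a proximity operator. Even if it is, the corresponding function may be unavailable. Algorithm (3.1) needs neither piece of information.

**Corollary 4.1.** *Let $\mathcal R$ be nonexpansive, $0<r\le2/\|A\|^2$ and $u\in Fix(T)$. Run (3.1) with $T_n=T$, $\delta=\kappa=\frac12$, $\bar\theta_0=0$ and $\bar\theta_n=\frac{n-1}{n+6}$ for $n\ge1$.*

- (i) *The sequence $\{x_n\}$ converges to a fixed point of $T$, and $\|x_n-u\|\le12\|x_0-u\|$.*
- (ii) *Suppose also that $r\le1/\|A\|^2$ and $\mathcal R=\operatorname{prox}_{rg}$ for a proper, convex and lower semi-continuous $g$. Then the test never fails, and $F=\frac12\|A\cdot-y\|^2+g$ satisfies*
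$$F(x_n)-\min F\le\frac{12\|x_0-u\|^2}{r\,n^2}.$$

*Proof.* The mapping $T$ is nonexpansive. Apply Theorem 3.1 with $\Theta=1$, and Theorem 3.2 with $\alpha=7$. □

A fixed point exists, by Brouwer's theorem, whenever $\mathcal R$ takes its values in the pixel range $[0,1]^d$. Part (ii) contains problem (1.1), where $\mathcal R$ is soft thresholding. The test costs two norms and a scalar update per iteration. These are worst-case guarantees; we report no numerical experiments.

## 5. CONCLUSION

A comparison of the accumulated effect of inertia with the distance already travelled gives weak convergence for nonexpansive families with a common fixed point and the NST\*-condition. For damping $\alpha>5$ and steps at most $1/L$, it leaves the accelerated run on convex problems unchanged. In infinite dimension, no safeguard in the sense of Definition 3.1 does both for $\alpha\le5$, and the customary devices (a)–(c) lose the accelerated rate. We leave open whether the threshold is smaller than 5 in a fixed finite dimension.
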